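\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Wav}{Wav}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
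\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Fast for one wavelet, slow for the others]
{Energy Propagation in Scattering Networks Can Be Fast for One Wavelet and Arbitrarily Slow for All Other Regular Wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scattering network of fixed depth favors the signals whose energy decays quickly across its layers. F\"uhr and Getter raised the question of how this implicit bias depends on the filters. We show that, within a large class of wavelet banks, the bias determines the filters. Call a Parseval wavelet bank regular if the Fourier transform of its wavelet is H\"older continuous and has power decay. Call it tame if it also satisfies a monotonicity condition on its tails and has exponential energy decay on Sobolev signals. Examples include regular bandlimited, Haar, Daubechies, and normalized Morlet wavelets. For each tame bank, in any dimension, and each prescribed rate, we construct a single continuous, compactly supported, complex-valued signal with two properties. Its energy decays exponentially for the given bank. It decays more slowly than the prescribed rate for all regular banks at once, except those built from multiples of translates of the given filters. Hence two tame banks have the same exponentially decaying signals exactly when their filters agree up to translations, scalar factors, and the choice of the coarsest scale. Also, an arbitrarily small dilation of the input can turn exponential decay into arbitrarily slow decay. For tame analytic wavelets the signal can be chosen real, with complex conjugate filters added to the exceptions.
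\end{abstract}

\maketitle

\noindent\textbf{\small Keywords:} {\small Scattering transform; energy propagation; implicit bias; wavelets; rigidity}

\noindent\textbf{\small 2020 Mathematics Subject Classification:} {\small 42C40; 42C15; 68T07; 42B35}

\section{Introduction}

\subsection{Motivation and related work}

Mallat's scattering transform \cite{Mallat} is a convolutional network of infinite depth that alternates wavelet filters with the modulus. Any implementation stops after finitely many layers and discards the energy $W_N[\Psi](f)$ that the input $f$ still carries at depth $N$. The truncated network is thus suited to the signals for which this remainder decays quickly. For a filter bank $\Psi$ and a null-sequence $E$, the relevant classes are
\[
Y_E(\Psi):=\{f\in L^2(\R^d) \mid W_N[\Psi](f)\in\mathcal O(E_N)\},
\qquad
\Exp(\Psi):=\bigcup_{0<\alpha<1}Y_{(\alpha^N)_N}(\Psi).
\]

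Several sufficient conditions for membership are known. For uniform covering frames, such as certain Gabor frames, $\Exp(\Psi)$ is all of $L^2(\R^d)$ \cite{CL}. Sobolev signals belong to $\Exp(\Psi)$ for suitable wavelets on the line \cite{Waldspurger,WGB}, for bandlimited directional wavelets in every dimension \cite[Corollary 4.7]{FG}, and for wave packets in the plane \cite{GT}. Getter \cite{Getter} recently proved that the remainder tends to zero for every Parseval bank whose low-pass multiplier does not vanish at the origin. He obtained a polynomial rate on Sobolev signals and showed that an exponential rate fails in this generality. In the negative direction, F\"uhr and Getter \cite[Corollary 4.6]{FG} proved that $Y_E(\Psi)$ is meager for every wavelet bank and every nonincreasing null-sequence $E$.

In their concluding discussion \cite[Section 5]{FG}, F\"uhr and Getter interpret the use of a fixed depth as an implicit bias toward certain signal classes. They compare these classes with the Besov spaces of wavelet compression, and they name the dependence of the bias on the filter bank as one of the motivations of their work.

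The comparison suggests what one might expect. Besov spaces are useful largely because all sufficiently good wavelets give the same spaces, a principle that extends to coorbit spaces \cite{FeiGro}. The existing results on energy decay are consistent with such a principle. The generalized Sobolev spaces of \cite{FG} depend on the filters only through their frequency localization, and the contrast between Gabor and wavelet filters is a contrast between two very different frequency coverings. To our knowledge, the classes of two wavelet banks have not been compared. This leaves the following question:

\smallskip
\textit{If a signal has fast energy decay for one good wavelet, does it have fast energy decay for another?}

\subsection{Contributions}

Our main result, Theorem \ref{thm:main}, shows that no rate of decay is inherited. Let $\Psi$ be a tame wavelet bank in the sense of Definition \ref{def:tame}, and let $E$ be a positive nonincreasing null-sequence. We construct a continuous, compactly supported, complex-valued $f\in\Exp(\Psi)$ such that
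\[
\lim_{N\to\infty}\frac{W_N[\Phi](f)}{E_N}=\infty
\]
for every regular wavelet bank $\Phi$, unless all filters of $\Phi$ are multiples of translates of filters generated by the wavelet of $\Psi$. One signal works for all these uncountably many banks, whatever their dilation factors and rotation groups, and however close they are to $\Psi$. Such signals are dense in $L^2(\R^d)$, and the base of their exponential decay depends only on $\Psi$.

For tame banks, this has the following consequences.
\begin{itemize}
\item The class $\Exp(\Psi)$ is a complete invariant of the filters, up to translations, scalar factors, and the choice of the coarsest scale. The same holds for $Y_E(\Psi)$ with any polynomial rate (Corollary \ref{cor:class}). In particular, no description of these classes can depend only on the frequency covering, or even only on $|\widehat\psi|$.
\item There is $f\in\Exp(\Psi)$ such that $f(t\,\cdot)$ decays more slowly than a prescribed rate whenever $t$ is not a power of the dilation factor (Corollary \ref{cor:dilation}). Thus finiteness of the mixed scattering norm, the hypothesis of Mallat's deformation estimate, is itself not preserved by small dilations.
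\item There is a bounded family of smooth signals for which a fixed depth achieves any given accuracy with $\Psi$, but with none of the banks $\Phi$ above (Corollary \ref{cor:depth}).
\end{itemize}
Theorem \ref{thm:real} gives a version for real signals when the tame wavelet is analytic.

\subsection{Structure of the paper}

Section \ref{sec:review} introduces the filter banks and verifies our hypotheses for standard wavelets. In Section \ref{sec:scales} we show that, on signals with widely separated scales, the energy flow of a regular wavelet network is governed by a finite computation that does not depend on the wavelet. In Section \ref{sec:selective} we use this computation to test which wavelet is in use, and we prove the main theorem. Section \ref{sec:applications} contains the consequences.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $e_\xi(x):=e^{2\pi i\ip{\xi,x}}$, $\widehat f(\xi):=\int f\,e_{-\xi}$, and $D_\omega h:=h(\omega\,\cdot)$. Signals are complex-valued unless stated otherwise. A \emph{box} is a product of $d$ bounded intervals of the form $[\,\cdot,\cdot)$. \emph{Periodic} means periodic with respect to some lattice of full rank, and $\M(h)$ is the mean of a periodic function $h$. For $0<s<1$ we use the seminorm
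\begin{equation}\label{eq:seminorm}
[u]_s^2:=\int|\xi|^{2s}|\widehat u(\xi)|^2\,d\xi
=c_{d,s}\int\norm{u-u(\cdot-y)}_2^2\,\frac{dy}{|y|^{d+2s}},
\end{equation}
so that $\norm u_2^2+[u]_s^2$ is comparable to $\norm u_{H^s}^2$. The cube $\Sigma_n:=\{-1,1\}^n$ carries the uniform probability measure, and $\norm F$ is the corresponding $L^2$-norm of $F:\Sigma_n\to\R$. The positive constants $c,C$ may change from line to line.

\subsection{A brief review of wavelet scattering}\label{sec:review}

Let $a>1$ and $J\in\Z$, and let $G<O_d(\R)$ be a finite group containing $-I_d$. Put $\Lambda:=\{a^jO\mid j\in\Z,\ O\in G\}$ and $|a^jO|:=a^j$. For $\psi\in L^1(\R^d)\cap L^2(\R^d)$, define $\psi_\lambda$ by $\widehat{\psi_\lambda}(\xi)=\widehat\psi(\lambda^{-1}\xi)$. If
\begin{equation}\label{eq:LP}
\sum_{\lambda\in\Lambda}|\widehat{\psi_\lambda}(\xi)|^2=1\quad\text{for a.e. }\xi\in\R^d,
\end{equation}
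we call $\Psi=\Wav(\psi,a,G,J):=(\psi_\lambda)_{|\lambda|>a^{-J}}$ a \emph{wavelet bank}, and we write $\Psi_\infty:=(\psi_\lambda)_{\lambda\in\Lambda}$. In the scattering transform, a low-pass filter replaces the omitted coarse filters. It does not enter the energy remainder, so we do not specify it.

For a path $p=(\lambda_1,\dots,\lambda_N)\in\Lambda^N$ of length $|p|=N$, let
\[
U[p]f:=|\cdots|f*\psi_{\lambda_1}|\cdots*\psi_{\lambda_N}|.
\]
The \emph{energy remainder} $W_N(f)=W_N[\Psi](f)$ is the sum of $\norm{U[p]f}_2^2$ over the paths of length $N$ that use only filters of $\Psi$. We put $W_N(f):=\norm f_2^2$ for all integers $N\le0$. By \eqref{eq:LP}, $W_N(f)$ is nonincreasing in $N$. Moreover (cf.\ \cite[Proposition 1.5]{FG}),
\begin{equation}\label{eq:Lip}
\big|W_N(f)^{1/2}-W_N(g)^{1/2}\big|\le\norm{f-g}_2 .
\end{equation}

Translating a filter, or multiplying it by a constant, only translates or rescales the signals computed from it. We therefore make the following definition.

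\begin{definition}
A \emph{copy} of a filter $\psi$ is a function $c\,\psi(\cdot-x_0)$ with $c\in\C\setminus\{0\}$ and $x_0\in\R^d$. A wavelet bank $\Phi$ is \emph{subordinate} to $\Psi$ if every filter of $\Phi_\infty$ is a copy of a filter of $\Psi_\infty$. Two banks are \emph{equivalent} if each is subordinate to the other.
\end{definition}

The wavelet of a subordinate bank is thus a copy of some $\psi_\lambda$. For banks with the same $a$ and $G$, subordination already implies equivalence.

\begin{definition}\label{def:tame}
A wavelet bank $\Psi$ is \emph{regular} if there are $C,\gamma>0$ such that $|\widehat\psi(\xi)-\widehat\psi(\zeta)|\le C|\xi-\zeta|^\gamma$ and $|\widehat\psi(\xi)|\le C|\xi|^{-\gamma}$ for all $\xi,\zeta$. A regular bank is \emph{tame} if the following hold.
\begin{enumerate}
\item[(T1)] For a dense set of $\xi\in\R^d$ and all $O\in G$, the sequences $(|\widehat\psi(a^jO\xi)|)_{j\in\N}$ and $(|\widehat\psi(a^{-j}O\xi)|)_{j\in\N}$ are eventually nonincreasing.
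\item[(T2)] There are $C>0$ and $\beta\in(0,1)$ with $W_N(f)\le C\beta^N\norm f_{H^{1/4}}^2$ for all $f\in H^{1/4}(\R^d)$ and $N\in\N$.
\end{enumerate}
\end{definition}

Since \eqref{eq:LP} forces $\widehat\psi(0)=0$, a regular bank satisfies
\begin{equation}\label{eq:decay}
|\widehat\psi(\xi)|\le C\min\{|\xi|^\gamma,|\xi|^{-\gamma}\}.
\end{equation}
By continuity, \eqref{eq:LP} then holds for every $\xi\ne0$.

The following auxiliary criterion lets us check (T2) in examples. Case (ii) is a variant of Waldspurger's condition \cite{Waldspurger}. The proof combines Mallat's comparison with a dominated kernel \cite[Lemma 2.7]{Mallat} with the contraction of a Sobolev seminorm, as in \cite[Lemma 6.10]{GT}.

\begin{proposition}\label{prop:T2}
A regular bank satisfies {\rm(T2)} in each of the following cases:
\begin{enumerate}
\item[(i)] $|\widehat\psi(\xi)|\le C|\xi|^{\gamma_0}$ for some $\gamma_0>d/2$;
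\item[(ii)] there is $\nu\in\R^d$ such that $\ip{\xi,\nu}\big(|\widehat\psi(\xi)|-|\widehat\psi(-\xi)|\big)>0$ whenever $\widehat\psi(\xi)\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $0<s<\min\{1/4,\gamma\}$, with $s<\gamma_0-d/2$ in case (i). Let $k$ be a positive radial Gaussian, and let $k'$ satisfy $|k'|\le k$ and have a real Fourier transform. Then $|\lambda|^{2s}k_\lambda(y)\le C|y|^{-d-2s}$ for all $\lambda$. The first integrand below is nonnegative, so \eqref{eq:seminorm} gives, for $u\in H^s(\R^d)$,
\begin{align*}
[u]_s^2-[\,|u|\,]_s^2
&=2c_{d,s}\iint\Big(|u(x)u(x-y)|-\re\,\overline{u(x)}u(x-y)\Big)\frac{dx\,dy}{|y|^{d+2s}}\\
&\ge c|\lambda|^{2s}\big(\ip{|u|*k_\lambda,|u|}-\ip{u*k_\lambda,u}\big)
\ge c|\lambda|^{2s}\ip{u*(k'_\lambda-k_\lambda),u}.
\end{align*}
Taking $u=f*\psi_\lambda$ and summing, we get
\[
\sum_{\lambda\in\Lambda}[\,|f*\psi_\lambda|\,]_s^2\le[f]_s^2-c\int|\widehat f|^2P,
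\qquad
P(\xi):=\sum_{\lambda\in\Lambda}|\lambda|^{2s}|\widehat{\psi_\lambda}(\xi)|^2\,(\widehat{k'}-\widehat k)(\lambda^{-1}\xi).
\]
By \eqref{eq:decay}, $P$ is continuous off the origin, and $P(a\xi)=a^{2s}P(\xi)$. We now make $P$ positive on the shell $1\le|\xi|\le a$, using a small parameter $\varepsilon>0$.

In case (i), take $k(y)=\varepsilon^de^{-\pi\varepsilon^2|y|^2}$ and $k'(y)=\varepsilon^de^{-\pi|y|^2}$. On the shell, $k'$ contributes at least $c\varepsilon^d$ to $P$, while $k$ subtracts at most
\[
C\sum_{j\in\Z}a^{j(2\gamma_0-2s)}e^{-\pi a^{2j}/\varepsilon^2}\le C\varepsilon^{2\gamma_0-2s}=o(\varepsilon^d).
\]
In case (ii), take $k(y)=e^{-\pi|y|^2}$ and $k'=e_{\varepsilon\nu}k$. Then $(\widehat{k'}-\widehat k)(\xi)=2\pi\varepsilon\ip{\xi,\nu}e^{-\pi|\xi|^2}+\mathcal O(\varepsilon^2)$ uniformly in $\xi$. Pairing $\lambda$ with $-\lambda$ shows that the coefficient of $\varepsilon$ in $P$ is a positive continuous function on the shell.

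In both cases $P(\xi)\ge c|\xi|^{2s}$ for a suitable $\varepsilon$. Hence $\sum_\lambda[\,|f*\psi_\lambda|\,]_s^2\le\beta[f]_s^2$ for some $\beta\in(0,1)$. Finally, $W_1(u)\le C[u]_s^2$ by \eqref{eq:decay}, and iteration gives $W_{N+1}(f)\le C\beta^N[f]_s^2$.
\end{proof}

\begin{example}\label{ex:tame}
The following banks are tame.
\begin{enumerate}
\item[a)] Every regular bank that is bandlimited, meaning that $\widehat\psi$ has compact support in $\R^d\setminus\{0\}$.
\item[b)] The dyadic banks on $\R$ generated by $2^{-1/2}$ times a Haar, Daubechies, or Battle--Lemari\'e wavelet. Here $\widehat\psi$ is real-analytic near $0$ and vanishes on $2\Z$. Thus (T1) holds at all dyadic rationals, and case (i) applies.
\item[c)] The normalized Morlet banks, given by
\[
\widehat\psi=\mu\cdot\Big(\sum_{\lambda\in\Lambda}\mu(\lambda^{-1}\cdot)^2\Big)^{-1/2},
\qquad \mu(\xi)=e^{-|\xi|^2}\big(e^{\ip{\xi,\nu}}-1\big),
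\]
where the orbit $G\nu$ spans $\R^d$. The normalizing factor is smooth and $\Lambda$-invariant off the origin. Along each ray, $|\mu|$ is monotone near $0$ and near $\infty$. Thus (T1) holds, and case (ii) applies.
\end{enumerate}
\end{example}

\section{Scattering Propagation Across Separated Scales}\label{sec:scales}

To treat uncountably many banks at once, we need uniform estimates. For $K\ge1$, call a regular bank \emph{$K$-regular} if $a^{-J}\le K$ and if, for all $\xi\ne0$, $T\ge1$, and $|\zeta|\le|\xi|/2$,
\begin{align}
\sum_{\lambda:\ |\lambda|/|\xi|\notin(1/T,T)}|\widehat{\psi_\lambda}(\xi)|^2&\le KT^{-1/K},\label{eq:R1}\\
\sum_{\lambda\in\Lambda}|\widehat{\psi_\lambda}(\xi+\zeta)-\widehat{\psi_\lambda}(\xi)|^2&\le K(|\zeta|/|\xi|)^{1/K}.\label{eq:R2}
\end{align}
Every regular bank is $K$-regular for all large $K$. Indeed, \eqref{eq:R1} follows from \eqref{eq:decay} by summing geometric series. For \eqref{eq:R2}, use H\"older continuity when $|\lambda|\ge(|\zeta||\xi|)^{1/2}$, and \eqref{eq:decay} otherwise.

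We also need the scattering coefficients of a periodic function $h\in L^2_{\rm loc}(\R^d)$. They are always formed with the full family $\Psi_\infty$ of a regular bank. For $N\ge1$ and $p\in\Lambda^N$, put
\[
m_p(h):=\M(U[p]h),\qquad w_N(h):=\sum_{p\in\Lambda^N}\M(|U[p]h|^2),
\]
and put $w_N(h):=\M(|h|^2)$ for $N\le0$. Sums over $p$ will always run over paths of positive length. The filters annihilate constants and preserve the energy of all other frequencies. Hence, if $\M(h)=0$,
\begin{equation}\label{eq:periodic}
\M(|h|^2)=\sum_{|p|<N}m_p(h)^2+w_N(h),
\qquad w_N(h)\ge\sum_{|p|\ge N}m_p(h)^2
\qquad(N\in\Z).
\end{equation}
The inequality is an equality if $w_n(h)\to0$ as $n\to\infty$. Replacing $h$ by $D_{a^j}h$ only relabels the paths, and the relabeling preserves their lengths.

Our first lemma concerns a mosaic of fine periodic functions. It says that the network first replaces each function by its coefficients $m_p$ and then processes the resulting step functions. Related factorizations of low-order coefficients of modulated sounds appear in \cite{AM}. We need a version at arbitrary depth, with an error that decays like a power of the scale.

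\begin{lemma}\label{lem:twoscale}
Fix $K\ge1$, finitely many disjoint boxes $Q_i$, and lattices $\Gamma_i$. Put $\delta:=1/(16K)$. There are $C,\omega_0>0$ such that the following holds for every $K$-regular bank and every $\omega\ge\omega_0$.

Let $g\in H^{1/4}(\R^d)$, and let $h_i\in L^2_{\rm loc}(\R^d)$ be $\Gamma_i$-periodic with mean zero. Set
\[
f:=g+\sum_i\one_{Q_i}D_\omega h_i,\qquad
g_p:=\sum_i m_p(D_\omega h_i)\one_{Q_i},\qquad
B:=\norm g_{H^{1/4}}^2+\sum_i\M(|h_i|^2).
\]
Then, for all $N\in\Z$,
\[
\Big|W_N(f)-W_N(g)-\sum_{|p|<N}W_{N-|p|}(g_p)-\sum_i\vol(Q_i)\,w_N(D_\omega h_i)\Big|
\le C\max\{1,N\}\,\omega^{-\delta}B.
\]
\end{lemma}

\begin{proof}
All constants depend only on $K$, the boxes, and the lattices. Write
\[
u:=\sum_i\one_{Q_i}D_\omega h_i,\qquad u_\lambda:=\sum_i\one_{Q_i}\cdot(D_\omega h_i*\psi_\lambda).
\]

\textit{Step 1: Linear estimates.} We claim that
\begin{equation}\label{eq:linear}
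\sum_{\lambda\in\Lambda}\norm{u*\psi_\lambda-u_\lambda}_2^2
+\sum_{|\lambda|<\sqrt\omega}\norm{u_\lambda}_2^2
+\sum_{|\lambda|\ge\sqrt\omega}\norm{g*\psi_\lambda}_2^2\le C\omega^{-2\delta}B.
\end{equation}
It suffices to consider one box $Q$, with lattice $\Gamma$ and function $h$. Fix a Schwartz function $\rho$ with $\int\rho=1$ whose Fourier transform is supported in the unit ball. Put $\vartheta:=\one_Q*(\omega^{d/2}D_{\sqrt\omega}\rho)$. Then
\[
|\one_Q-\vartheta|^2\le C\big(1+\sqrt\omega\dist(\cdot,\partial Q)\big)^{-2d}.
\]
This majorant has integral at most $C\omega^{-1/2}$, and it varies by a bounded factor on each period cell of $\omega^{-1}\Gamma$. Summing over the cells shows that every $\omega^{-1}\Gamma$-periodic $v$ satisfies
\begin{equation}\label{eq:cells}
\norm{(\one_Q-\vartheta)v}_2^2\le C\omega^{-1/2}\M(|v|^2),
\qquad
\norm{\one_Qv}_2^2=\big(\vol(Q)+\mathcal O(\omega^{-1})\big)\M(|v|^2).
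\end{equation}
We apply this to $v=D_\omega h$ and to $v=D_\omega h*\psi_\lambda$. By \eqref{eq:LP}, we may then replace $\one_Q$ by $\vartheta$ in the first sum of \eqref{eq:linear}.

The Fourier transform of $(\vartheta D_\omega h)*\psi_\lambda-\vartheta\cdot(D_\omega h*\psi_\lambda)$ at $\zeta$ is
\[
\sum_{\xi\in\Gamma^*\setminus\{0\}}\widehat h(\xi)\,\widehat\vartheta(\zeta-\omega\xi)\big(\widehat{\psi_\lambda}(\zeta)-\widehat{\psi_\lambda}(\omega\xi)\big),
\]
where $\Gamma^*$ is the dual lattice and $\widehat h(\xi)$ are the Fourier coefficients. On the support of a summand we have $|\zeta-\omega\xi|\le\sqrt\omega$, so these supports are disjoint for large $\omega$. By \eqref{eq:R2}, the squared norms sum over $\lambda$ to at most $C\omega^{-1/(2K)}B$.

The second sum in \eqref{eq:linear} obeys the same bound, by \eqref{eq:cells} and \eqref{eq:R1} with $T=c\sqrt\omega$. For the third sum, split the frequency integral at $|\xi|=\omega^{1/4}$. Then \eqref{eq:R1} and the Sobolev norm give the bound $(K\omega^{-1/(4K)}+\omega^{-1/8})B$. This proves \eqref{eq:linear}.

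It follows that $\ip{u,g}=\sum_\lambda\ip{u*\psi_\lambda,g*\psi_\lambda}=\mathcal O(\omega^{-\delta}B)$. Together with \eqref{eq:cells}, this proves the lemma for $N\le0$.

\textit{Step 2: One layer.} Let $N\ge1$ and $\sqrt\omega>K$. For $x\in\ell^2(\Lambda;L^2(\R^d))$, put $V(x):=\sum_\lambda W_{N-1}(|x_\lambda|)$. By \eqref{eq:Lip},
\[
|V(x)-V(y)|\le\norm{x-y}\,(\norm x+\norm y).
\]
We have $W_N(f)=V(x)$ for $x_\lambda=\one_{\{|\lambda|>a^{-J}\}}\,f*\psi_\lambda$. By \eqref{eq:linear}, $x$ lies within $C\omega^{-\delta}B^{1/2}$ of $x'+x''$, where
\[
x'_\lambda:=\one_{\{a^{-J}<|\lambda|<\sqrt\omega\}}\,g*\psi_\lambda,
\qquad x''_\lambda:=\one_{\{|\lambda|\ge\sqrt\omega\}}\,u_\lambda.
\]
These sequences have disjoint supports, so $V(x'+x'')=V(x')+V(x'')$. Using \eqref{eq:linear} again to remove the restrictions involving $\sqrt\omega$, we obtain, uniformly in $N$,
\begin{equation}\label{eq:onelayer}
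W_N(f)=W_N(g)+\sum_{\lambda\in\Lambda}W_{N-1}(|u_\lambda|)+\mathcal O(\omega^{-\delta}B).
\end{equation}

\textit{Step 3: Iteration.} Put $f_p:=\sum_i\one_{Q_i}U[p]D_\omega h_i$. The boxes are disjoint, so $f_{(\lambda)}=|u_\lambda|$. The decomposition
\[
f_p=g_p+\sum_i\one_{Q_i}\big(U[p]D_\omega h_i-m_p(D_\omega h_i)\big)
\]
has the same form as that of $f$, with the same boxes and lattices. Its size $B_p$ is at most $C\sum_i\M(|U[p]D_\omega h_i|^2)$, because $\one_{Q_i}\in H^{1/4}(\R^d)$. Hence $\sum_{|p|=n}B_p\le CB$ for every $n$. The filters annihilate constants, so for $|p|<N$ equation \eqref{eq:onelayer} gives
\[
W_{N-|p|}(f_p)=W_{N-|p|}(g_p)+\sum_{\lambda\in\Lambda}W_{N-|p|-1}(f_{(p,\lambda)})+\mathcal O(\omega^{-\delta}B_p).
\]
Add these identities to \eqref{eq:onelayer}, and evaluate the remaining term $\sum_{|p|=N}\norm{f_p}_2^2$ by \eqref{eq:cells}.
\end{proof}

For a tame bank, the power decay of the error lets us control all depths together. From here to the end of Section \ref{sec:selective}, fix a tame bank $\Psi=\Wav(\psi,a,G,J)$. Let $\beta$ be as in (T2), and let $\delta=1/(16K_0)$, where $\Psi$ is $K_0$-regular. Define
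\[
z:=\beta^{-\delta/4}>1,\qquad \En(f):=\sum_{N\in\Z}z^N\,W_N[\Psi](f).
\]
Since $z\beta\le\beta^{1/2}$, we have $\En(f)\le C\norm f_{H^{1/4}}^2$. By \eqref{eq:Lip} and dominated convergence, $\En$ is continuous on $H^{1/4}(\R^d)$. By Fatou's lemma, it is lower semicontinuous on $L^2(\R^d)$.

A \emph{pattern} is a periodic trigonometric polynomial with mean zero. We also use the square wave $r(x):=(-1)^{\lfloor 2x_1\rfloor}$.

\begin{lemma}\label{lem:weighted}
The following hold for the bank $\Psi$.
\begin{enumerate}
\item[a)] If $h$ is a pattern or $h=r$, then $w_N(h)\to0$ and $\sum_pz^{|p|}m_p(h)^2<\infty$.
\item[b)] Fix finitely many disjoint boxes $Q_i$ and functions $h_i$ as in {\rm a)}. For $g\in H^{1/4}(\R^d)$ and $c_i\in\R$, put $f:=g+\sum_ic_i\one_{Q_i}D_\omega h_i$ and $g_p:=\sum_i|c_i|\,m_p(D_\omega h_i)\one_{Q_i}$. Then
\[
\En(f)\le\En(g)+\sum_pz^{|p|}\En(g_p)+o(1)\Big(\norm g_{H^{1/4}}^2+\sum_ic_i^2\Big)
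\]
as $\omega\to\infty$ through the powers of $a$, uniformly in $g$ and the $c_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a box $Q$ and $\omega\ge1$, the function $v=\one_QD_\omega h$ is bounded and has total variation at most $C\omega$. Thus $\norm{v-v(\cdot-y)}_2^2\le C\min\{1,\omega|y|\}$, and \eqref{eq:seminorm} gives
\begin{equation}\label{eq:growth}
\norm{\one_QD_\omega h}_{H^{1/4}}^2\le C\omega^{1/2}.
\end{equation}

For a), apply Lemma \ref{lem:twoscale} with $g=0$ and a large power $\omega$ of $a$. By (T2),
\[
w_N(h)=w_N(D_\omega h)\le C(\beta^N\omega^{1/2}+N\omega^{-\delta}).
\]
Choosing $\omega$ comparable to $\beta^{-N}$ gives $w_N(h)\le CN\beta^{\delta N}$. Both assertions follow, in view of \eqref{eq:periodic}.

For b), put $B':=\norm g_{H^{1/4}}^2+\sum_ic_i^2$. By a), equality holds in \eqref{eq:periodic}. Since $W_n=\norm\cdot_2^2$ for $n\le0$, Lemma \ref{lem:twoscale} therefore yields
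\[
W_N(f)\le W_N(g)+\sum_pW_{N-|p|}(g_p)+C\max\{1,N\}\,\omega^{-\delta}B'.
\]
Multiply by $z^N$ and sum over $N\le L:=\lceil2\ln\omega/\ln(1/\beta)\rceil$. As $z^L\le z\omega^{\delta/2}$, the errors add up to at most $CL\omega^{-\delta/2}B'$. For the remaining depths, (T2) and \eqref{eq:growth} give
\[
\sum_{N>L}z^NW_N(f)\le C\beta^{L/2}\omega^{1/2}B'\le C\omega^{-1/2}B'.\qedhere
\]
\end{proof}

We now describe the finite computation announced in the introduction. For $F:\Sigma_n\to\R$, define two functions on $\Sigma_{n-1}$ by
\[
T_0F:=\tfrac12\big(F(1,\cdot)+F(-1,\cdot)\big),\qquad
T_1F:=\tfrac12\big|F(1,\cdot)-F(-1,\cdot)\big|.
\]
For a word $q\in\{0,1\}^l$ with $l\le n$, put $T_q:=T_{q_l}\cdots T_{q_1}$ and $|q|:=q_1+\dots+q_l$. Then $\sum_{q\in\{0,1\}^l}\norm{T_qF}^2=\norm F^2$. For $l=n$, the numbers $T_qF$ are, up to normalization, the Haar scattering coefficients of Cheng, Chen, and Mallat \cite{CCM}. Finally, for the bank $\Psi$, put
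\[
\kappa:=\sum_pz^{|p|}m_p(r)^2\in[1,\infty).
\]

\begin{proposition}\label{prop:haar}
Let $Q_1,\dots,Q_k$ be disjoint boxes, and let $n\in\N_0$, $K,L\in\N$, and $\varepsilon>0$. There is a map $\mathbf r=(D_{\omega_1}r,\dots,D_{\omega_n}r):\R^d\to\Sigma_n$ with the following property. For every tuple $F=(F_1,\dots,F_k)$ of real functions on $\Sigma_n$, put $f_F:=\sum_i\one_{Q_i}\cdot(F_i\circ\mathbf r)$ and $\norm F^2:=\sum_i\norm{F_i}^2$. Then
\begin{align}
\En(f_F)&\le\sum_{q\in\{0,1\}^n}\kappa^{|q|}\,\En\Big(\sum_i(T_qF_i)\one_{Q_i}\Big)+\varepsilon\norm F^2,\label{eq:haarupper}\\
W_N[\Phi](f_F)&\ge\sum_{q\in\{0,1\}^n,\ |q|\ge N}\ \sum_i\vol(Q_i)(T_qF_i)^2-\varepsilon\norm F^2\label{eq:haarlower}
\end{align}
for all $K$-regular banks $\Phi$ and all integers $N\le L$.
\end{proposition}

\begin{proof}
We use induction on $n$. The case $n=0$ is immediate. Choose $\mathbf r'=(D_{\omega_2}r,\dots,D_{\omega_n}r)$ for $n-1$ variables and the tolerance $\varepsilon/(2\kappa)$, and mark the associated step functions by a prime. Subdivide the $Q_i$ into finitely many boxes $Q'_l$ on which $\mathbf r'$ is constant. For every $\omega_1$,
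\[
f_F=f'_{T_0F}+\sum_lc_l\one_{Q'_l}D_{\omega_1}r,
\qquad\text{where}\quad\sum_l|c_l|\one_{Q'_l}=f'_{T_1F}.
\]
Here $\norm{f'_{T_0F}}_{H^{1/4}}^2+\sum_lc_l^2\le C\norm F^2$, with $C$ independent of $F$ and $\omega_1$. In the two preceding lemmas we have $g_p=m_p(D_{\omega_1}r)f'_{T_1F}$.

Let $\omega_1\to\infty$ through the powers of $a$. Lemma \ref{lem:weighted} gives
\[
\En(f_F)\le\En(f'_{T_0F})+\kappa\,\En(f'_{T_1F})+o(1)\norm F^2.
\]
For $\Phi$, we use Lemma \ref{lem:twoscale}, the monotonicity of $W_N$, and the identity in \eqref{eq:periodic} with $\M(r^2)=1$. Uniformly in $\Phi$ and $N\le L$, they give
\[
W_N[\Phi](f_F)\ge W_N[\Phi](f'_{T_0F})+W_{N-1}[\Phi](f'_{T_1F})-o(1)\norm F^2.
\]
Choose $\omega_1$ so that both $o(1)$ terms are at most $\varepsilon/2$, and apply the induction hypothesis to $T_0F$ and $T_1F$.
\end{proof}

\section{Wavelet-Selective Slow Propagation}\label{sec:selective}

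We first explain the idea. Our signals are mosaics of fine patterns. The first layers of the network replace each pattern by its coefficients $m_p$, which depend on the wavelet. By Proposition \ref{prop:haar}, the later layers act like Haar scattering on the arrangement of these numbers. We choose the arrangement so that Haar scattering reveals a hidden sign only if a certain ratio of coefficients lies in a short interval. No path of $\Psi$ will pass this test, but a filter of $\Phi$ will. We then let the sign vary in space in a way that takes many layers to resolve. The network of $\Psi$ never sees this variation, while that of $\Phi$ has to process it.

The sign is hidden as the product of three signs, any two of which carry no information about it. This classical parity device also underlies the textures of Julesz, Gilbert, and Victor \cite{JGV}. That inputs indistinguishable to one network may be easy to distinguish for another has been observed experimentally \cite{Feather}.

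\begin{definition}
Let $Y$ and $Z_\tau$, $\tau\in\Sigma_l$, be patterns, and let $0<\eta<1/5$. The associated \emph{probe} $X$ is the pair of pattern-valued maps $X^s$ on $\Sigma_{l+3}$, $s=\pm1$, given by
\[
X^s(\tau,\sigma_0,\sigma_1,\sigma_2):=
\begin{cases}
Z_\tau&\text{if }\sigma_0=1,\\
\big(1+\eta(\sigma_1+\sigma_2+s\sigma_1\sigma_2-2)\big)Y&\text{if }\sigma_0=-1.
\end{cases}
\]
For a regular bank $\Phi$, a path $p$ of $\Phi_\infty$, and $q\in\{0,1\}^{l+3}$, put
\[
\Delta_{p,q}(X):=T_q(m_p\circ X^{1})-T_q(m_p\circ X^{-1}),
\qquad V[\Phi](X):=\sum_{p,q}\Delta_{p,q}(X)^2.
\]
The probe is \emph{invisible} to $\Phi$ if $V[\Phi](X)=0$, and \emph{visible} otherwise.
\end{definition}

The next lemma shows that an inequality is enough to make all the differences $\Delta_{p,q}$ vanish exactly.

\begin{lemma}\label{lem:probe}
Fix a path $p$, and put $A:=2^{-l}\sum_\tau m_p(Z_\tau)$ and $B:=m_p(Y)$.
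\begin{enumerate}
\item[a)] If $|A-B|\ge5\eta B$, then $\Delta_{p,q}(X)=0$ for all $q$.
\item[b)] If $A=B$, then $\Delta_{p,q}(X)=\eta B/4$ for $q=(0,\dots,0,1,0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y:=\sigma_1+\sigma_2+s\sigma_1\sigma_2\in[-3,3]$, and note that $1+\eta(y-2)>0$. Apply the first $l$ operators of $T_q$ to $m_p\circ X^s$. If one of them is $T_1$, the result vanishes for $\sigma_0=-1$, so it does not depend on $s$. Otherwise the result equals $A$ for $\sigma_0=1$ and $B+\eta B(y-2)$ for $\sigma_0=-1$. The next operator then produces $\phi(y)$, where
\[
\phi(y)=\tfrac12\big(A+B+\eta B(y-2)\big)
\qquad\text{or}\qquad
\phi(y)=\tfrac12\big|A-B-\eta B(y-2)\big|.
\]

In case a), both functions are affine on $[-3,3]$. If $\phi(y)=c_0+c_1y$, then
\[
T_0\phi(y)=c_0+c_1\sigma_2,\qquad T_1\phi(y)=|c_1|(1+s\sigma_2).
\]
The four final coefficients are $c_0,|c_1|,|c_1|,|c_1|$, for either value of $s$.

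In case b), the second function is $\phi(y)=\frac12\eta B|y-2|$. The values of $y$ are $3,-1,-1,-1$ for $s=1$, and $1,1,1,-3$ for $s=-1$. The corresponding means of $|y-2|$ are $5/2$ and $2$, which proves the claim.
\end{proof}

We next show that first-order coefficients determine a filter up to copies. This is closely related to the equimeasurability theorem for $L^p$-isometries \cite{Rudin}. We derive it from the injectivity of the cosine transform \cite[Section 3.5]{Schneider}: \emph{an even finite Borel measure $\mu$ on the unit sphere of $\R^m$ is determined by the integrals $\int|\ell|\,d\mu$, where $\ell$ runs through the linear functionals on $\R^m$.} This route also applies to real signals, which we treat later.

\begin{lemma}\label{lem:rigid}
Let $\varphi,\psi\in L^1(\R^d)$ with $\psi\ne0$. If $\M(|Z*\varphi|)=\M(|Z*\psi|)$ for all patterns $Z$ with frequencies in $\Q^d$, then $\varphi$ is a copy of $\psi$.
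\end{lemma}

\begin{proof}
Put $\Omega:=\{\xi\ne0\mid\widehat\psi(\xi)\ne0\}$, and fix a rational $\xi_1\in\Omega$.

\textit{Step 1: Finitely many frequencies.} Let $\xi_1,\dots,\xi_n$ be distinct nonzero rational vectors, and put
\[
v^\varphi(x,t):=\big(e^{it}e_{\xi_j}(x)\widehat\varphi(\xi_j)\big)_{j=1}^n\in\C^n.
\]
Let $x$ run through a common period cell with normalized measure, and let $t\in[0,2\pi)$. Denote by $\mu^\varphi$ the image of the measure $|v^\varphi|\,dx\,dt$ under $v^\varphi/|v^\varphi|$. It is even, as the substitution $t\mapsto t+\pi$ shows. Since $4|w|=\int_0^{2\pi}|\re(e^{it}w)|\,dt$ for $w\in\C$, the pattern $Z=\sum_jc_je_{\xi_j}$ satisfies
\[
4\,\M(|Z*\varphi|)=\int\Big|\re\sum_jc_jv_j\Big|\,d\mu^\varphi(v).
\]
Every real-linear functional on $\C^n$ occurs here, so $\mu^\varphi=\mu^\psi$.

The map $v^\psi$ has constant nonzero norm and compact range. If $v^\varphi(0,0)\ne0$, then by continuity its direction lies in $\supp\mu^\varphi=\supp\mu^\psi$. In any case, there are $c\in\C$ and $x\in\R^d$ with
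\begin{equation}\label{eq:finite}
\widehat\varphi(\xi_j)=c\,e_{\xi_j}(x)\,\widehat\psi(\xi_j),\qquad j=1,\dots,n.
\end{equation}

\textit{Step 2: All frequencies.} The modulus of $c$ is determined by $\xi_1$. By continuity, $|\widehat\varphi|=|c||\widehat\psi|$. The hypothesis excludes $c=0$. On $\Omega-\xi_1$, consider the continuous function
\[
\chi(\zeta):=\frac{\widehat\varphi(\xi_1+\zeta)\,\widehat\psi(\xi_1)}{\widehat\psi(\xi_1+\zeta)\,\widehat\varphi(\xi_1)}.
\]
By \eqref{eq:finite}, it agrees with some character on each finite set of rational points. Hence $\chi(\zeta+\zeta')=\chi(\zeta)\chi(\zeta')$ near $0$. Taking a continuous logarithm, we find $x_0\in\R^d$ with $\chi(\zeta)=e_\zeta(x_0)$ near $0$. For any rational $\zeta\in\Omega-\xi_1$ and large $k\in\N$, we then get $\chi(\zeta)=\chi(\zeta/k)^k=e_\zeta(x_0)$. By continuity, $\widehat\varphi(\xi)$ is a constant multiple of $e_\xi(x_0)\widehat\psi(\xi)$.
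\end{proof}

\begin{proposition}\label{prop:probes}
There is a countable family of probes, all invisible to $\Psi$, such that every regular bank that is not subordinate to $\Psi$ sees at least one of them.
\end{proposition}

\begin{proof}
Let $\Xi$ be a countable dense set of nonzero frequencies satisfying (T1). Let $\mathcal T$ consist of all patterns with frequencies in $\Q^d$ and coefficients in $\Q+i\Q$, together with the rational multiples of $e_{a^j\xi}$ for $j\in\Z$ and $\xi\in\Xi$. Our family consists of all probes with $Y,Z_\tau\in\mathcal T$ and rational $\eta$ that are invisible to $\Psi$.

Let $\Phi$ be regular, and let $\varphi$ be a filter of $\Phi_\infty$ that is not a copy of any $\psi_\lambda$. Choose $\xi\in\Xi$ with $\widehat\varphi(\xi)\ne0$. In this proof, $m_p$ refers to $\Psi$. The functions $|e_\xi*\psi_\lambda|$ are constant. Therefore $m_p(e_\xi)=0$ unless $p=(\lambda)$ with $\lambda\in\Lambda':=\{\lambda\mid m_{(\lambda)}(e_\xi)>0\}$. Define
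\[
R_*(Z):=\frac{\M(|Z*\varphi|)}{\M(|e_\xi*\varphi|)},
\qquad
R_\lambda(Z):=\frac{m_{(\lambda)}(Z)}{m_{(\lambda)}(e_\xi)}\quad(\lambda\in\Lambda').
\]

Since $\widehat\varphi$ vanishes at $0$ and at $\infty$, we can fix $j\in\N$ such that $Z_1:=e_{a^j\xi}$ and $Z_2:=e_{a^{-j}\xi}$ satisfy $R_*(Z_1)+R_*(Z_2)<1$. By (T1), we have $R_\lambda(Z_1)\ge1$ if $|\lambda|$ is large, and $R_\lambda(Z_2)\ge1$ if $|\lambda|$ is small. Hence
\begin{equation}\label{eq:tails}
R_\lambda(Z_1)+R_\lambda(Z_2)\ge1\qquad\text{for all $\lambda\in\Lambda'$ outside a finite set $\Lambda''\subseteq\Lambda'$.}
\end{equation}
Put $Z_3:=e_\xi$. For each $\lambda\in\Lambda''$ there is $Z\in\mathcal T$ with $R_\lambda(Z)\ne R_*(Z)$. Otherwise Lemma \ref{lem:rigid}, applied to a multiple of $\psi_\lambda$, and continuity in the coefficients of $Z$ would make $\varphi$ a copy of $\psi_\lambda$. List these patterns as $Z_4,\dots,Z_n$.

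For $c\in(1,\infty)^2\times(0,\infty)^{n-2}$, put
\[
t_*:=\sum_ic_iR_*(Z_i)>0,\qquad t_\lambda:=\sum_ic_iR_\lambda(Z_i).
\]
The condition $t_*<1$ defines a nonempty open set of vectors $c$. For $\lambda\in\Lambda''$, the equation $t_\lambda=t_*$ defines a hyperplane. Fix a rational $c$ in the open set and off these finitely many hyperplanes. By \eqref{eq:tails}, $t_\lambda\ge1$ for $\lambda\in\Lambda'\setminus\Lambda''$. Thus there is a rational $\eta\in(0,1/5)$ with
\[
|t_\lambda-t_*|\ge6\eta t_*\qquad\text{for all }\lambda\in\Lambda'.
\]

Choose $l$ with $2^l\ge n$. Let $(Z_\tau)_{\tau\in\Sigma_l}$ list the patterns $2^lc_iZ_i$, padded with zeros, and let $Y:=t\,e_\xi$ with $t>0$. In Lemma \ref{lem:probe}, each path of $\Psi_\infty$ has either $B=0$ or $A/B=t_\lambda/t$ for some $\lambda\in\Lambda'$. By part a), the probe is invisible to $\Psi$ for all $t$ near $t_*$. By part b), applied to the filter $\varphi$, it is visible to $\Phi$ for $t=t_*$. By continuity, it remains visible for rational $t$ close to $t_*$.
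\end{proof}

For the spatial variation of the hidden sign we use the address function, a standard example in the theory of Boolean functions.

\begin{lemma}\label{lem:address}
For every $L\in\N$ there are $m\in\N$ and $S:\Sigma_m\to\{-1,1\}$ with
\[
\sum_{q\in\{0,1\}^m,\ |q|\ge L}(T_qS)^2\ge\tfrac12.
\]
\end{lemma}

\begin{proof}
Take $4^L$ data variables $x_\tau$, $\tau\in\Sigma_{2L}$, followed by an address $y\in\Sigma_{2L}$. Put $S(x,y):=x_y=\sum_\tau x_\tau\one_{\{y=\tau\}}$. Applying $T_1$ to the variable $x_\tau$ and $T_0$ to all other data variables leaves $\one_{\{y=\tau\}}$. All $4^L$ Haar scattering coefficients of this indicator equal $4^{-L}$. We thus obtain $16^L$ words $q$ with $(T_qS)^2=16^{-L}$. At least half of them have $L$ or more ones in their address part.
\end{proof}

We now combine these ingredients. The result is a perturbation that adds energy at any prescribed depth for the banks $\Phi$, at a cost for $\Psi$ that does not depend on this depth.

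\begin{proposition}\label{prop:step}
There is $C_0>0$, and for every regular bank $\Phi$ not subordinate to $\Psi$ there are $c_\Phi>0$ and $k_\Phi\in\N$, with the following property. For all $g\in H^{1/4}(\R^d)$, $k,L\in\N$, and $t,\varepsilon>0$, there is $u\in C^\infty(\R^d)$ with $|u|\le1$ and $\supp u\subseteq[-1,2]^d$ such that
\begin{enumerate}
\item[a)] $\En(g+tu)\le\En(g)+C_0t^2+\varepsilon$, and
\item[b)] $W_N[\Phi](g+tu)\ge W_N[\Phi](g)+c_\Phi t^2-\varepsilon$ for all $N\le L$ and all such $\Phi$ with $k_\Phi\le k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Step 1: The constants.} Enumerate as $X_1,X_2,\dots$ the dilates $D_{a^l}X$, $l\in\N_0$, of the probes $X$ from Proposition \ref{prop:probes}. All of them are invisible to $\Psi$. Let $\Sigma_{n_i}$ be the domain of $X_i$. By Lemma \ref{lem:weighted}a), we can multiply $X_i$ by a positive constant so that each of its finitely many values $h$ satisfies
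\begin{equation}\label{eq:normalization}
|h|\le1,\qquad\kappa^{n_i}\sum_pz^{|p|}m_p(h)^2\le4^{-i}\quad\text{for the bank }\Psi.
\end{equation}

Let $Q_i:=[2^{-i},2^{1-i})\times[0,1)^{d-1}$. By \eqref{eq:seminorm}, the functions $\one_{Q_i}$ are bounded in $H^{1/4}(\R^d)$. Hence there is $C_0$ such that, for all finite real sequences $(c_i)$,
\begin{equation}\label{eq:C0}
\En\Big(\sum_ic_i\one_{Q_i}\Big)\le C_0\Big(\sum_i|c_i|\Big)^2\le C_0\sum_i2^ic_i^2.
\end{equation}

Now let $\Phi$ be regular and not subordinate to $\Psi$, with dilation factor $b$. Let $X$ be a probe from Proposition \ref{prop:probes} that is visible to $\Phi$. Each $\Delta_{p,q}(D_\omega X)$ is continuous in $\omega$, because dilation of the filters is continuous in $L^1(\R^d)$. Also, $V[\Phi](D_\omega X)$ is invariant under $\omega\mapsto b\omega$. Thus there are $c,\theta>0$ such that
\[
V[\Phi](D_\omega X)\ge c\qquad\text{whenever }\dist(\log_b\omega,\Z)<\theta.
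\]
The nonnegative multiples of $\log_ba$ are dense in the compact subgroup of $\R/\Z$ that they generate. Hence there is $l_0$ such that every $j\in\Z$ admits $l\in\{0,\dots,l_0\}$ with $\dist((j+l)\log_ba,\Z)<\theta$. Positive multiples of $D_{a^l}X$, $0\le l\le l_0$, occur among the $X_i$. We can therefore choose $k_\Phi$ and $c_\Phi>0$ such that $\Phi$ is $k_\Phi$-regular and
\begin{equation}\label{eq:cPhi}
\frac18\sum_{i\le k_\Phi}2^{-i}\,V[\Phi](D_\omega X_i)\ge c_\Phi\qquad\text{for all powers $\omega$ of $a$.}
\end{equation}

\textit{Step 2: The signal.} Put $n:=\max_{i\le k}n_i$, and take $S:\Sigma_m\to\{-1,1\}$ from Lemma \ref{lem:address}. For $i\le k$ and $\sigma\in\Sigma_{n+m}$, define the pattern
\[
h_{i,\sigma}:=X_i^s(\sigma_1,\dots,\sigma_{n_i}),\qquad\text{where } s=S(\sigma_{n+1},\dots,\sigma_{n+m}).
\]
Let $\mathbf r:\R^d\to\Sigma_{n+m}$ be given by Proposition \ref{prop:haar} for the boxes $Q_1,\dots,Q_k$, with $K=k$, depth $L$, and a tolerance $\varepsilon'>0$. For a power $\omega$ of $a$, set
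\[
u(x):=\sum_{i\le k}\one_{Q_i}(x)\,h_{i,\mathbf r(x)}(\omega x).
\]
Subdivide the $Q_i$ into boxes on which $\mathbf r$ is constant. This subdivision does not depend on $\omega$. Lemmas \ref{lem:twoscale} and \ref{lem:weighted} then apply to $g+tu$, with
\[
g_p=t\,f_{F_p},\qquad F_{p,i}(\sigma):=m_p(D_\omega h_{i,\sigma}).
\]

Split $q\in\{0,1\}^{n+m}$ as $(q',q'',q''')$, with lengths $n_i$, $n-n_i$, and $m$. Because $S$ takes only two values, $T_{q'}F_{p,i}$ is a constant plus $\frac12\Delta_{p,q'}(D_\omega X_i)\,S$. Consequently, for any regular bank,
\begin{equation}\label{eq:split}
T_qF_{p,i}=
\begin{cases}
0&\text{if }q''\ne0,\\
\frac12|\Delta_{p,q'}(D_\omega X_i)|\;T_{q'''}S&\text{if }q''=0\text{ and }q'''\ne0.
\end{cases}
\end{equation}

\textit{Step 3: The bank $\Psi$.} Here all differences $\Delta_{p,q'}(D_\omega X_i)$ vanish. By \eqref{eq:split}, $T_qF_{p,i}=0$ unless $|q|\le n_i$. Hence \eqref{eq:haarupper}, \eqref{eq:C0}, and \eqref{eq:normalization} give
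\[
\sum_pz^{|p|}\En(f_{F_p})\le\sum_{i\le k}\big(C_02^i\kappa^{n_i}+\varepsilon'\big)\sum_pz^{|p|}\norm{F_{p,i}}^2\le C_0+\varepsilon'.
\]
By Lemma \ref{lem:weighted}b), as $\omega\to\infty$,
\[
\En(g+tu)\le\En(g)+(C_0+\varepsilon')t^2+o(1).
\]

\textit{Step 4: The banks $\Phi$.} Let $k_\Phi\le k$ and $N\le L$, and now form $F_p$ with the bank $\Phi$. By \eqref{eq:split} and Lemma \ref{lem:address},
\[
\sum_p\sum_{|q|\ge N}(T_qF_{p,i})^2\ge\tfrac18V[\Phi](D_\omega X_i).
\]
Moreover, $\sum_p\norm{F_p}^2\le k$, by \eqref{eq:periodic} and $|h_{i,\sigma}|\le1$. Thus \eqref{eq:haarlower} and \eqref{eq:cPhi} give $\sum_pW_N[\Phi](f_{F_p})\ge c_\Phi-k\varepsilon'$. Lemma \ref{lem:twoscale}, the inequality in \eqref{eq:periodic}, and the monotonicity of $W_N$ yield
\begin{align*}
W_N[\Phi](g+tu)&\ge W_N[\Phi](g)+\sum_pW_N[\Phi](g_p)-o(1)\\
&\ge W_N[\Phi](g)+(c_\Phi-k\varepsilon')t^2-o(1).
\end{align*}
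The term $o(1)$ is uniform in $N\le L$ and in $\Phi$, since all these banks are $k$-regular.

Choosing first $\varepsilon'$ small and then $\omega$ large proves a) and b) with $\varepsilon/2$ in place of $\varepsilon$. Finally, convolve $u$ with a sufficiently concentrated nonnegative mollifier. This preserves $|u|\le1$ and changes $u$ arbitrarily little in $H^{1/4}(\R^d)$. The continuity of $\En$ and the bound \eqref{eq:Lip}, which is uniform in the bank, complete the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a tame wavelet bank on $\R^d$. There is $\alpha\in(0,1)$, depending only on $\Psi$, with the following property. Let $E\in\R_{>0}^\N$ be a nonincreasing null-sequence, let $g\in H^{1/4}(\R^d)$, and let $\varepsilon>0$. Then there is a continuous function $u:\R^d\to\C$ with $|u|\le\varepsilon$ and $\supp u\subseteq[-1,2]^d$ such that $f:=g+u$ satisfies
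\begin{enumerate}
\item[a)] $W_N[\Psi](f)\in\mathcal O(\alpha^N)$, and
\item[b)] $\displaystyle\lim_{N\to\infty}W_N[\Phi](f)/E_N=\infty$ for every regular wavelet bank $\Phi$ that is not subordinate to $\Psi$.
\end{enumerate}
In particular, the signals satisfying {\rm a)} and {\rm b)} are dense in $L^2(\R^d)$.
\end{theorem}

\begin{proof}
Choose positive integers $L_0<L_1<\cdots$ with $E_{L_{k-1}}\le5^{-k}$ for all $k\in\N$. Put $f_0:=g$. Given $f_{k-1}\in H^{1/4}(\R^d)$, apply Proposition \ref{prop:step} to it, with index $k$, depth $L_k$, amplitude $t=\varepsilon2^{-k}$, and tolerance $8^{-k}$. Call the resulting function $u_k$, and put $f_k:=f_{k-1}+\varepsilon2^{-k}u_k$.

The series $u:=\sum_k\varepsilon2^{-k}u_k$ converges uniformly and in $L^2(\R^d)$, so $u$ has the stated properties. By lower semicontinuity,
\[
\En(f)\le\En(g)+\sum_{k\ge1}\big(C_0\varepsilon^24^{-k}+8^{-k}\big)<\infty.
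\]
This proves a) with $\alpha:=1/z$.

Let $\Phi$ be as in b), and let $k\ge k_\Phi$. Stage $k$ gives $W_{L_k}[\Phi](f_k)\ge c_\Phi\varepsilon^24^{-k}-8^{-k}$. Each later stage $j$ lowers the remainder at depth $L_k$ by at most $8^{-j}$. By \eqref{eq:Lip}, we can pass to the limit and obtain
\[
W_{L_k}[\Phi](f)\ge c_\Phi\varepsilon^24^{-k}-2\cdot8^{-k}.
\]
For $L_{k-1}<N\le L_k$, it follows that
\[
\frac{W_N[\Phi](f)}{E_N}\ge5^k\big(c_\Phi\varepsilon^24^{-k}-2\cdot8^{-k}\big).
\]
The right-hand side tends to infinity with $k$, which proves b). Density follows because $H^{1/4}(\R^d)$ is dense in $L^2(\R^d)$ and $\norm u_2\le3^{d/2}\varepsilon$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Classification of wavelet banks by their bias}

For a nonzero filter $\psi$, let $\varrho(\psi)$ be the least radius of a centered ball that carries half of the integral of $|\widehat\psi|^2$. Copies have the same value of $\varrho$, and $\varrho(\psi_\lambda)=|\lambda|\varrho(\psi)$.

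\begin{corollary}\label{cor:class}
Let $\Psi$ and $\Phi$ be tame wavelet banks, and let $s>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The banks $\Psi$ and $\Phi$ are equivalent.
\item[(ii)] $\Exp(\Psi)=\Exp(\Phi)$.
\item[(iii)] $Y_E(\Psi)=Y_E(\Phi)$ for $E_N=N^{-s}$.
\item[(iv)] There is a positive nonincreasing null-sequence $E$ with $\Exp(\Psi)\subseteq Y_E(\Phi)$ and $\Exp(\Phi)\subseteq Y_E(\Psi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each of (ii) and (iii) implies (iv). Theorem \ref{thm:main}, applied to both banks, shows that (iv) implies (i).

Assume (i). Then $\Psi_\infty$ and $\Phi_\infty$ meet the same classes of copies. Let $\mathcal R$ contain one representative with $L^1$-norm one from each of these classes. The members of $\Psi_\infty$ in one class share the value of $|\lambda|$, so there are finitely many of them. Their number $n_\Psi$ is the same for all classes, since $\Lambda$ permutes the classes transitively. Scattering commutes with translations, and $\norm{\psi_\lambda}_1=\norm\psi_1$. Hence
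\[
W_N[\Psi](f)=\big(n_\Psi\norm\psi_1^2\big)^N\sum\big\lVert\,|\cdots|f*\phi_1|\cdots*\phi_N|\,\big\rVert_2^2,
\]
where the sum runs over all $\phi_1,\dots,\phi_N\in\mathcal R$ with $\varrho(\phi_j)>a^{-J}\varrho(\psi)$. By \eqref{eq:LP}, we have $n_\Psi\norm\psi_1^2\sum_{\phi\in\mathcal R}|\widehat\phi|^2=1$. The prefactor is therefore the same for $\Phi$, and the two formulas differ only in the threshold for $\varrho$. After exchanging the banks if necessary, $W_N[\Phi]$ is thus the contribution to $W_N[\Psi]$ of the paths that avoid a fixed finite set of filters.

Let $\psi_\lambda$ belong to this set, and let $v\in L^2(\R^d)$. Let $v_R$ be the part of $v$ with frequencies $|\xi|\le R:=\beta^{-n}$. By \eqref{eq:Lip}, \eqref{eq:decay}, and (T2),
\[
W_n[\Psi](|v*\psi_\lambda|)^{1/2}\le W_{n+1}[\Psi](v_R)^{1/2}+CR^{-\gamma}\norm v_2
\le C\big(\beta^{n/4}+\beta^{\gamma n}\big)\norm v_2.
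\]
Sorting the paths by their first filter from the finite set, we find $\beta_1\in(0,1)$ with
\[
W_N[\Phi](f)\le W_N[\Psi](f)\le W_N[\Phi](f)+C\sum_{n=0}^{N-1}\beta_1^{N-n}\,W_n[\Phi](f).
\]
This implies both (ii) and (iii).
\end{proof}

\begin{remark}
The phase of the wavelet alone can change the bias. Let $\psi$ generate a regular bank on $\R$, with $\widehat\psi$ compactly supported in $(0,\infty)$. Put $\widehat\varphi(\xi):=e^{it\xi^2}\widehat\psi(\xi)$, where $t\ne0$ may be arbitrarily small. The two banks have identical first-layer energies for every signal, and they define identical generalized Sobolev spaces in the sense of \cite{FG}. Both are tame, and neither is subordinate to the other. Hence each has exponentially decaying signals that decay arbitrarily slowly for the other.
\end{remark}

\subsection{Dilations and networks of fixed depth}

Theorem \ref{thm:main} also has consequences for a single network.

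\begin{corollary}\label{cor:dilation}
Let $\Psi=\Wav(\psi,a,G,J)$ be tame, and let $E\in\R_{>0}^\N$ be a nonincreasing null-sequence. There is a continuous, compactly supported $f\in\Exp(\Psi)$ such that
\[
\lim_{N\to\infty}W_N[\Psi](D_tf)/E_N=\infty\qquad\text{for every }t\in(0,\infty)\setminus a^\Z.
\]
\end{corollary}

\begin{proof}
Take $f$ from Theorem \ref{thm:main} with $g=0$. Define $\varphi$ by $\widehat\varphi=\widehat\psi(t\,\cdot)$. The bank $\Phi:=\Wav(\varphi,a,G,J)$ is regular, and $W_N[\Psi](D_tf)=t^{-d}\,W_N[\Phi](f)$. Since $\varrho(\varphi)=\varrho(\psi)/t$ and $t\notin a^\Z$, the filter $\varphi$ is not a copy of any $\psi_\lambda$.
\end{proof}

Thus $\Exp(\Psi)$ is not a dilation-invariant function space, nor a union or intersection of such spaces. This rules out a characterization by Sobolev or Besov spaces. With $E_N=N^{-2}$, the mixed scattering norm $\sum_NW_N(\cdot)^{1/2}$ of \cite[Theorem 2.12]{Mallat} is finite at $f$ and infinite at all the dilates $D_tf$ above.

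\begin{corollary}\label{cor:depth}
Let $\Psi$ be tame. There are smooth functions $u_k$, $k\in\N$, bounded by one and supported in $[-1,2]^d$, and there is $\alpha\in(0,1)$, such that
\[
\sup_kW_N[\Psi](u_k)\in\mathcal O(\alpha^N),
\qquad\text{whereas}\qquad
\inf_N\,\sup_kW_N[\Phi](u_k)>0
\]
for every regular bank $\Phi$ that is not subordinate to $\Psi$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:step} with $g=0$, $t=1$, $L=k$, and $\varepsilon=1/k$. Then $\En(u_k)\le C_0+1$, and $W_N[\Phi](u_k)\ge c_\Phi-1/k$ for $k\ge\max\{N,k_\Phi\}$.
\end{proof}

\subsection{Real-valued signals}

A real signal cannot distinguish a filter from its complex conjugate, since $|f*\overline\psi|=|f*\psi|$. For analytic wavelets, this is the only new exception that we need. We call $\psi$ \emph{analytic} if $\widehat\psi$ vanishes outside an open half-space $\mathbb H=\{\xi\mid\ip{\xi,\nu}>0\}$.

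\begin{lemma}\label{lem:realrigid}
Let $\varphi,\psi\in L^1(\R^d)$, with $\psi\ne0$ analytic. If $\M(|Z*\varphi|)=\M(|Z*\psi|)$ for all real patterns $Z$ with frequencies in $\Q^d$, then $\varphi$ is a copy of $\psi$ or of $\overline\psi$.
\end{lemma}

\begin{proof}
Let $\Omega\subseteq\mathbb H$ and $\xi_1\in\Omega$ be as in the proof of Lemma \ref{lem:rigid}. For $\xi\in\mathbb H$, put
\[
P_t(\xi):=e^{it}\widehat\varphi(\xi)+e^{-it}\,\overline{\widehat\varphi(-\xi)}.
\]
For distinct rational $\xi_1,\dots,\xi_n\in\mathbb H$ and $Z=2\re\sum_jc_je_{\xi_j}$, we have
\[
\re\big(e^{it}(Z*\varphi)(x)\big)=\re\sum_jc_j\,e_{\xi_j}(x)P_t(\xi_j).
\]
Step 1 of that proof therefore applies with $v^\varphi(x,t):=(e_{\xi_j}(x)P_t(\xi_j))_j$. The map $v^\psi$ is unchanged, because $\psi$ is analytic. Considering $v^\varphi(0,t)$, we obtain \eqref{eq:finite} with $P_t$ in place of $\widehat\varphi$, for each $t$. Either $P_t=0$, or Step 2 applies on $\mathbb H$. In both cases there are $b_t\in\C$ and $x_t\in\R^d$ with
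\[
P_t(\xi)=b_t\,e_\xi(x_t)\,\widehat\psi(\xi)\qquad(\xi\in\mathbb H).
\]

Now $P_0+P_{\pi/2}=\sqrt2P_{\pi/4}$, and distinct characters are linearly independent on the open set $\Omega$. We may therefore take $x_0=x_{\pi/2}$. After translating $\varphi$, we may assume that this point is $0$. Solving for $\widehat\varphi(\xi)$ and $\widehat\varphi(-\xi)$ gives $\varphi=A\psi+B\overline\psi$ with $A,B\in\C$. The hypothesis excludes $A=B=0$, so it remains to show that $AB=0$.

Put $\zeta:=2\xi_1/k$, with $k\in\N$ so large that $\xi_1+\zeta\in\Omega$. Let $w:=e_{\xi_1}(1+\varepsilon e_\zeta)$ with $0<\varepsilon<1$. Each $e^{it}w$ has the form $Z*\psi$ for a real pattern $Z$ with rational frequencies. Hence
\[
\M\big(|Ae^{it}w+Be^{-it}\overline w|\big)=\M(|w|)\qquad\text{for all }t.
\]
Multiplying by $e^{-2it}$ and integrating gives
\[
\M\big(w^2/|w|\big)\cdot\int_0^{2\pi}|Ae^{2it}+B|\,e^{-2it}\,dt=0.
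\]
Since $w^2/|w|=e_{k\zeta}(1+\varepsilon e_\zeta)^{3/2}(1+\varepsilon e_{-\zeta})^{-1/2}$, the first factor equals $\binom{-1/2}{k}\varepsilon^k+\mathcal O(\varepsilon^{k+2})$. This is nonzero for small $\varepsilon$. Up to a unimodular constant, the second factor equals $\int_0^{2\pi}\big||A|e^{it}+|B|\big|\cos t\,dt$. If $AB\ne0$, the modulus is a strictly increasing function of $\cos t$, so this integral is positive. Thus $AB=0$.
\end{proof}

\begin{theorem}\label{thm:real}
Let $\Psi$ be a tame bank with an analytic wavelet. Then Theorem \ref{thm:main} holds with a real-valued $u$, provided that {\rm b)} is restricted to the regular banks $\Phi$ for which some filter of $\Phi_\infty$ is a copy of none of the functions $\psi_\lambda$ and $\overline{\psi_\lambda}$, $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
In the proof of Proposition \ref{prop:probes}, admit only real patterns, and replace each $e_\xi$ by $e_\xi+e_{-\xi}$. At most one of the numbers $\widehat{\psi_\lambda}(\pm\xi)$ is nonzero. Therefore
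\[
|(e_\xi+e_{-\xi})*\psi_\lambda|=|\widehat{\psi_\lambda}(\xi)|+|\widehat{\psi_\lambda}(-\xi)|
\]
is again constant, and (T1) again gives \eqref{eq:tails}, since $-I_d\in G$. For the filter $\varphi$, the mean $\M(|(e_\xi+e_{-\xi})*\varphi|)$ lies between $|\widehat\varphi(\xi)|$ and $|\widehat\varphi(\xi)|+|\widehat\varphi(-\xi)|$. Thus $\xi$ and $j$ can be chosen as before.

With Lemma \ref{lem:realrigid} in place of Lemma \ref{lem:rigid}, that proof gives a countable family of real probes that are invisible to $\Psi$, at least one of which is visible to each bank $\Phi$ under consideration. The proofs of Proposition \ref{prop:step} and Theorem \ref{thm:main} use only this property of the family, and they turn real probes into a real function $u$.
\end{proof}

\section{Concluding remarks}

For tame wavelet banks, the implicit bias discussed in \cite{FG} encodes the filters themselves. Smoothness remains a useful sufficient condition for fast energy decay, since it works for many wavelets at once. But no condition that ignores the particular wavelet can be both necessary and sufficient. In particular, a depth that is adequate for a signal class with one wavelet need not be adequate after the wavelet has been perturbed, unless more is known about the class.

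The results are qualitative. The scales in our construction grow very rapidly, and the constants $c_\Phi$ may be very small. We therefore make no claim about the size of the effect for natural data or at practical resolutions. On a fixed finite grid, exponential decay holds for all inputs \cite{GetterDigital}. It would be interesting to determine how large a bandwidth is needed before two given wavelets require substantially different depths.

Three restrictions remain. First, we use (T1) only to keep the infinitely many distant filters of $\Psi$ away from the test interval in Proposition \ref{prop:probes}, and we do not know whether it can be omitted. Second, our result for real signals requires the wavelet of $\Psi$ to be analytic. Third, suppose that a tame bank $\Phi$ is subordinate but not equivalent to $\Psi$, as happens when $\Psi$ uses the same wavelet on a finer grid of scales. Then Theorem \ref{thm:main} gives $\Exp(\Phi)\not\subseteq\Exp(\Psi)$, but it does not decide the reverse inclusion.

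\end{document}
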